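# A Short Proof of Unbiasedness in Least Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Tasche proved that least quantile regression is unbiased, also under heteroscedasticity, when the error is independent of the explanatory variables and has a continuous, symmetric, and uni-modal density. We prove his theorem in a few lines by bounding the density by a periodic function and applying Fubini's theorem. The heteroscedasticity factor is still assumed positive, but continuity of the density and his two integrability conditions are not needed. Among errors with continuous densities, symmetry and uni-modality are also necessary for unbiasedness at all levels in the location model.

**Key words** Least Quantile – Regression – Unbiasedness – Fisher consistency – Periodic majorant – Anderson's inequality

## 1 Introduction

Least quantile regression [7] selects the fit for which a prescribed quantile of the absolute residual is smallest. The choice of the median gives the least median of squares regression of [6]. Tasche [9] calls such a procedure *unbiased* if the true regression function is one of the minimizers at the population level. His main result (Theorem 1 in [9]) establishes this property for errors of the form $H\eta$. Here $H>0$ may depend on the explanatory variables, while $\eta$ is independent of them and has a continuous, symmetric, and uni-modal density. Two integrability conditions are imposed as well.

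The proof in [9] computes the derivative of a quantile by differentiation under the integral and the implicit function theorem. This settles the case of a positive density. Other densities are smoothed with Gaussian noise, which requires one lemma on preservation of uni-modality and another on convergence of quantiles. Our proof (Lemma 1 and Theorem 1) has none of these steps. It consists of two displayed estimates, and it uses neither continuity nor the integrability conditions.

The first estimate says that, among intervals of equal length, the centered one has the largest probability. This fact is classical, being a one-dimensional case of Anderson's inequality [1]. Averaging it over an independent shift is an idea from [1], too. Comparing the values of a density inside and outside an interval is familiar from shortest confidence intervals ([2], Theorem 9.3.2) and from the bathtub principle ([5], Theorem 1.14). None of these results is invoked below. Our contribution is to reduce the heteroscedastic theorem directly to the interval estimate, and to obtain that estimate without computation from a periodic majorant. We know of no reference for the latter device, but claim no priority for so elementary an observation.

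Related results include the Fisher consistency of S- and M-functionals for errors independent of the regressors ([3], [4]) and the consistency of least weighted squares under heteroscedasticity [10].

Section 2 recalls the setting. Section 3 contains the proof, the equality case, and a converse for continuous densities (Proposition 1). Section 4 records a consequence for other criteria (Proposition 2).

## 2 The abstract regression setting

We use the framework of [9]. For a non-negative random variable $\xi$ on a probability space $(\Omega,\mathcal F,\mathrm P)$ and a level $\alpha\in(0,1)$, the usual lower $\alpha$-quantile can be written as

$$q_\alpha(\xi)=\inf\{x>0:\ \mathrm P[\xi\le x]\ge\alpha\}. \tag{1}$$

Distribution functions are right-continuous, so for $x>0$

$$q_\alpha(\xi)\le x\quad\Longleftrightarrow\quad \mathrm P[\xi\le x]\ge\alpha. \tag{2}$$

**Definition 1** (cf. [9]) *Let $\mathcal A\subset\mathcal F$ be a $\sigma$-algebra of explanatory events and $M_{\mathcal A}$ a class of $\mathcal A$-measurable real random variables. Let $\eta$ (the error) and $H$ (the heteroscedasticity factor) be real random variables, with $H$ being $\mathcal A$-measurable. Least quantile regression at level $\alpha$ is* unbiased with respect to $(\eta,H)$ *if, for every $Z_0\in M_{\mathcal A}$, the response $Y=Z_0+H\eta$ satisfies*

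$$q_\alpha(|Y-Z_0|)\le q_\alpha(|Y-Z_1|)\qquad\text{for all }Z_1\in M_{\mathcal A}.$$

A density $f$ is *symmetric and uni-modal* if it is even and non-increasing on $(0,\infty)$. Its value at a single point is immaterial, so we put $f(0)=\lim_{u\downarrow0}f(u)$, which may be infinite. Then

$$f(u)\le f(v)\qquad\text{whenever }|u|\ge|v|. \tag{3}$$

## 3 Least Quantile Regression

We begin with the interval estimate.

**Lemma 1** *Let $\eta$ have a symmetric and uni-modal density $f$. Then for all $a>0$ and $b\in\mathbb R$*

$$\mathrm P[|b+\eta|\le a]\le\mathrm P[|\eta|\le a]. \tag{4}$$

*Proof* Let $g$ be the function of period $2a$ that agrees with $f$ on $(-a,a]$. By (3), every value of $f$ outside this interval is at most every value inside, so $f\le g$ on $\mathbb R$. The integral of $g$ over a period does not depend on where the period starts. Hence

$$\mathrm P[|b+\eta|\le a]=\int_{-b-a}^{-b+a}f\ \le\ \int_{-b-a}^{-b+a}g=\int_{-a}^{a}g=\mathrm P[|\eta|\le a].\qquad\square \tag{5}$$

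The following is Theorem 1 of [9], without its assumptions that $f$ is continuous and that $H^{-1}$ and $Z/H$ are integrable.

**Theorem 1** *Suppose that $\eta$ has a symmetric and uni-modal density $f$ and is independent of a pair $(Z,H)$ of real random variables with $H>0$ almost surely. Then for every $\alpha\in(0,1)$*

$$q_\alpha(|Z+H\eta|)\ge q_\alpha(H|\eta|). \tag{6}$$

*Remark 1*

(i) In Definition 1, let $H>0$ almost surely, and let $\eta$ be independent of $\mathcal A$ with a symmetric and uni-modal density. Taking $Z=Z_0-Z_1$ in (6) shows that least quantile regression is unbiased, at every level and for every class $M_{\mathcal A}$.

(ii) If in Theorem 1 the density is strictly decreasing on $(0,\infty)$, then equality in (6) for some $\alpha$ forces $Z=0$ almost surely. Under the assumptions of [9], this is Remark 2 (ii) of that paper. We prove it after the theorem.

*Proof of Theorem 1* Let $\mu$ be the distribution of $(Z,H)$, and let $x>0$. Independence, Fubini's theorem, and Lemma 1 give

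$$\begin{aligned}
\mathrm P[|Z+H\eta|\le x]&=\int \mathrm P\big[\,|z/h+\eta|\le x/h\,\big]\,\mu(dz,dh)\\
&\le\int \mathrm P\big[\,|\eta|\le x/h\,\big]\,\mu(dz,dh)=\mathrm P[H|\eta|\le x].
\end{aligned} \tag{7}$$

Thus the set in (1) for $|Z+H\eta|$ is contained in the set for $H|\eta|$. Taking infima yields (6). $\square$

This completes the proof of the main result. The rest of the paper consists of complements.

*Proof of Remark 1 (ii)* If $f$ is strictly decreasing on $(0,\infty)$, then $f(u)<g(u)$ for $|u|>a$ in the proof of Lemma 1. For $b\ne0$, such points fill a part of $[-b-a,-b+a]$ of positive length, so (5) is strict. Consequently, if $\mathrm P[Z\neq0]>0$, then (7) is strict for every $x>0$.

The variable $H|\eta|$ has no atoms, because $\eta$ has a density and is independent of $H>0$. Therefore $x=q_\alpha(H|\eta|)$ is positive and $\mathrm P[H|\eta|\le x]=\alpha$. It follows that $\mathrm P[|Z+H\eta|\le x]<\alpha$. By (2), this means $q_\alpha(|Z+H\eta|)>x$. $\square$

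*Remark 2*

(i) For any real random variable $\eta$, inequality (6) for $H=1$, all constants $Z=b$, and all $\alpha$ implies (4). Indeed, if (4) failed, we could choose $\alpha$ strictly between its two sides, and (2) would give $q_\alpha(|b+\eta|)\le a<q_\alpha(|\eta|)$. So Lemma 1 is a special case of the theorem, which any proof has to cover. The general case costs only the integration in (7).

(ii) Lemma 1 could be quoted from [1], where the multivariate inequality is derived from the Brunn–Minkowski theorem by a decomposition into level sets. The customary direct arguments on the line first reduce to $b\ge0$. They then differentiate in $b$, or compare the mass gained at one end of the interval with the mass lost at the other. These arguments are short as well, and our saving over them is much smaller than the saving over [9]. It lies in the fact that (5) treats all positions of the interval at once, with no derivative or difference to compute.

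Example 4 in [9] exhibits an asymmetric density and a bimodal density for which (6) fails. We close this section by showing that, among continuous densities, any departure from symmetry or uni-modality causes failure at some level, already in the location model.

**Proposition 1** *Let $\eta$ have a continuous density $f$. If $q_\alpha(|b+\eta|)\ge q_\alpha(|\eta|)$ for all $b\in\mathbb R$ and all $\alpha\in(0,1)$, then $f$ is symmetric and uni-modal.*

*Proof* Let $F$ be the distribution function of $\eta$. By Remark 2 (i), inequality (4) holds. So for each $a>0$ the function $b\mapsto F(a-b)-F(-a-b)$ is maximal at $b=0$. Its derivative vanishes there, which gives $f(a)=f(-a)$. Hence $F(-u)=1-F(u)$, and (4) becomes

$$F(a-b)+F(a+b)\le 2F(a),\qquad a>0,\ b\in\mathbb R.$$

Thus $F$ is midpoint concave on $(0,\infty)$. Being continuous, it is concave there, and $f=F'$ is non-increasing on $(0,\infty)$. $\square$

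## 4 Other Regression Criteria

Since (6) holds at all levels, it carries over in the standard way to criteria that increase with the quantiles of the absolute residual. Let $\rho:[0,\infty)\to[0,\infty)$ be non-decreasing, $\delta>0$, and $\alpha\in(0,1)$. For $\xi\ge0$, consider

$$\mathrm E[\rho(\xi)],\qquad \int_0^\alpha q_\beta(\xi)^2\,d\beta,\qquad \inf\{s>0:\ \mathrm E[\rho(\xi/s)]\le\delta\}, \tag{8}$$

where the value $\infty$ is allowed and $\inf\emptyset=\infty$. These are the criteria of M-estimation, least trimmed squares regression [7], and S-estimation [8].

**Proposition 2** *Under the assumptions of Theorem 1, each quantity in (8) is at least as large for $\xi=|Z+H\eta|$ as for $\xi=H|\eta|$.*

*Proof* For the second quantity, square and integrate (6). For the other two, recall that $q_U(\xi)$ has the distribution of $\xi$ when $U$ is uniform on $(0,1)$. Hence

$$\mathrm E[\rho(\xi/s)]=\int_0^1\rho\big(q_\beta(\xi)/s\big)\,d\beta,\qquad s>0.$$

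By (6), this integral is at least as large for $|Z+H\eta|$ as for $H|\eta|$, for every $s>0$. Both remaining assertions follow. $\square$

The choices $\rho(u)=u$ and $\rho(u)=u^2$ give least mean absolute deviation and least squares regression. For these two criteria the shape of the density is not essential. Propositions 1 and 2 of [9] show that, given suitable moments, an error with mean zero suffices for least squares and one with median zero suffices for least mean absolute deviation. Our Proposition 1 shows that no such relaxation is possible, within continuous densities, if least quantile regression is to be unbiased at all levels.
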